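# Scheduling on Uniform Processors to Within a Fraction of One Job

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider makespan minimization on uniform processors with arbitrary speeds, the problem $Q||C_{\max}$. For $\varepsilon,\delta\in(0,1/2]$ we deterministically compute a schedule of length at most $(1+\varepsilon)OPT$ with an additional property: no processor runs past time $OPT$ for longer than a $\delta$-fraction of the time it spends on its own largest job. The running time is $2^{O(K\log K)}+\mathrm{poly}(|I|)$, where $K=1/(\varepsilon\delta^{3})+\delta^{-80}$. For every fixed $\delta$ this is $2^{O((1/\varepsilon)\log(1/\varepsilon))}+\mathrm{poly}(|I|)$. In this regime we improve both the running time and the guarantee of the approximation scheme of Jansen and Robenek. We also match the dependence on $\varepsilon$ of the fastest known scheme (Jansen, 2026), which guarantees only the ratio $1+\varepsilon$. Our algorithm calls a recent single-exponential solver for mixed integer linear programs.

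## 1 Introduction

An instance $I$ of $Q||C_{\max}$ consists of $n$ jobs with positive integer sizes $p_1\ge\dots\ge p_n$ and $m\le n$ processors with positive integer speeds $s_1\ge\dots\ge s_m$. A schedule assigns every job to one processor. The load of a processor is the total size of its jobs, and its finishing time is its load divided by its speed. The makespan is the largest finishing time, and $OPT$ is its minimum over all schedules. We define the *excess* of processor $i$ as
$$\Delta_i=(\text{load of } i)-s_i\,OPT.$$

A polynomial time approximation scheme (PTAS) achieves $\Delta_i\le\varepsilon s_iOPT$ for all $i$, in polynomial time for each fixed $\varepsilon$. It is efficient (an EPTAS) if its running time has the form $f(1/\varepsilon)\,\mathrm{poly}(|I|)$.

**Known Results.** Hochbaum and Shmoys [9] found the first PTAS for $Q||C_{\max}$. The first EPTAS is due to Jansen [11] and takes time $2^{O((1/\varepsilon^2)\log^3(1/\varepsilon))}+\mathrm{poly}(n)$. Jansen and Robenek [15] reached the same bound without solving a mixed integer linear program (MILP). They also showed that a conjectured proximity bound would lower the exponent to $O((1/\varepsilon)\log^2(1/\varepsilon))$. After improvements in [13] and [2], Jansen, Schumacher and Solis-Oba [16] obtained that exponent unconditionally. The fastest known scheme, by Jansen [12], uses $2^{O((1/\varepsilon)\log(1/\varepsilon))}+O(n)$ arithmetic operations. The Exponential Time Hypothesis excludes an exponent $(1/\varepsilon)^{1-\gamma}$ for every $\gamma>0$ [5]. The guarantee of these schemes permits an excess of many whole jobs.

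A second line of work measures the excess against job sizes. The rounding of Lenstra, Shmoys and Tardos [18] limits it to one job per processor. Buchem, Rohwedder, Vredeveld and Wiese [4] achieve error $\delta p_1$ in time $m^{v+1}n^{O(1/\delta)}$ when there are $v$ distinct target loads. Jansen, Ohnesorge and Schumacher [14] give efficient additive schemes for identical processors, and for uniform processors with the number of distinct speeds as a second parameter. An error of $\delta p_1$ refers to the largest job of the instance, so it can exceed the entire capacity of a slow processor.

**Our Results.** Let $\hat p_i$ be the size of the largest job that the computed schedule places on processor $i$, with $\hat p_i=0$ if there is none. For $\varepsilon,\delta\in(0,1/2]$ we find a schedule with
$$\Delta_i\le\min\{\varepsilon s_iOPT,\ \delta\hat p_i,\ \delta p_i\}\qquad\text{for all } i.$$
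The time is $2^{O(K\log K)}+\mathrm{poly}(|I|)$ with $K=1/(\varepsilon\delta^3)+\delta^{-80}$ (Theorem 4.4). We have not optimized the powers of $\delta$.

For fixed $\delta$, the two additional bounds come at the best known dependence on $\varepsilon$. For $\varepsilon=\delta$, we replace the one job of [18] by a $\delta$-fraction of one job, on uniform processors, in time $2^{\mathrm{poly}(1/\delta)}+\mathrm{poly}(|I|)$. This strengthens the makespan guarantees of [4, 14] and needs no bound on the number of speeds. If we compare with $p_1$ instead, the fraction can tend to zero at no extra cost: we obtain $\Delta_i\le\min\{\varepsilon s_iOPT,\varepsilon^{1/20}p_1\}$ in time $2^{O((1/\varepsilon)\log(1/\varepsilon))}+\mathrm{poly}(|I|)$. The analogous guarantee for the third largest job of each processor is NP-hard (Lemma 4.5).

Our gain over [12] lies in the guarantee. We do not lower its exponent, and our additive term is polynomial rather than linear. Unlike [12, 15], we use an MILP solver, namely that of [10]. Using Kannan's algorithm [17] instead costs another factor $\log K$ in the exponent.

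**Methods.** Following [9], we fix a trial makespan and view the processors as bins. The permitted error of a bin depends on the schedule that we are trying to find. We remove this dependence with a greedy matching between bins and jobs, which fixes in advance a size limit for each bin.

Bins that are long compared with their limits cannot tolerate rounded job sizes. For them we use a pivot size, bundles of jobs and a reserve of pivots, as in Rohwedder's exact algorithm for small integer sizes [19]. Our bundles are only approximate multiples of the pivot, and their deviations accumulate. We control the deviations by a one-parameter family of linear inequalities. We then show that these inequalities can be restored after rounding, provided the decisions for a few bins are guessed. Keeping job counts integral and the jobs themselves fractional is an idea of [4].

For short bins we use the merge operations of [3, 12], read backwards. As in [11, 15], only the largest sizes are treated integrally, and the rounding losses of smaller sizes go to a large bin. The rounding tools are those of Shmoys and Tardos [20] and of Beck and Fiala [1].

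**Organization of the paper.** Section 2 treats one group of long bins and distinguishes three cases. Section 3 combines all groups and the short bins in one MILP. Section 4 derives the size limits and proves the main theorem.

## 2 Packing a Group of Long Bins

Let $\Gamma$ be a power of two that exceeds a sufficiently large absolute constant, and put
$$L=\Gamma^2,\qquad K=L^{10},\qquad \alpha=1/L,\qquad \eta=\alpha^6,\qquad H=12L.$$
All constants in the $O$-notation are absolute. We write $x^+=\max\{x,0\}$ and identify sets with their indicator vectors. The *volume* of a set of jobs is its total size. We use the following standard rounding fact.

**Lemma 2.1.** *Let $\xi=(\xi_{io})\ge0$ satisfy $\sum_o\xi_{io}=1$ for all $i$, and partition the pairs $(i,o)$ into linearly ordered chains. Let $Q(\xi)$ be the polytope of all such vectors that vanish wherever $\xi$ does and whose sum over each prefix of a chain lies between the floor and the ceiling of the corresponding sum of $\xi$. Then $Q(\xi)$ has integral vertices.*

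*If $\varphi$ is monotone along a chain, the $\varphi$-weighted sums of two points of $Q(\xi)$ over this chain differ by at most $3\max|\varphi|$. They differ by at most $\max\varphi-\min\varphi$ if the total of $\xi$ on the chain is an integer.*

*Proof.* The constraints belong to two laminar families, so their matrix is totally unimodular. Corresponding prefix sums of two points differ by at most one. Summation by parts gives both estimates. ∎

In this section $B$ is a set of $M$ bins with capacities $L^9\le c_i\le nL^9$ and total capacity $c(B)$. All jobs have size less than $1$. A job is *small* if $p_j<\alpha$, and *large* otherwise.

**Pivots and bundles.** Let $a$ be a multiple of $\eta$ in $[\alpha,1)$. A *pivot* is a job with size in $[a,a+2\eta)$. Divide $[\alpha,1)$ into half-open intervals of length $\alpha^4$, called *classes*. For a class with left endpoint $v$, Dirichlet's approximation theorem gives integers $1\le q\le\lceil aL\rceil$ and $\nu$ with $|qv-\nu a|<\alpha$. Fix such a pair for each class. Then $q\le L$ and $1\le\nu\le3L$.

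A *bundle* consists of $q$ jobs of the class. Its volume differs from $\nu a$ by at most $2\alpha$. Each job of the class gets *weight* $\kappa_j=\nu/q$, and small jobs get weight $0$. Large jobs satisfy $p_j/2\le\kappa_j\le3L$. For a vector $y$ indexed by the jobs define
$$p(y)=\sum_jp_jy_j,\qquad \kappa(y)=\sum_j\kappa_jy_j,\qquad \Phi_y(\theta)=\sum_j(\theta\kappa_j-p_j)^+y_j.$$

A class is *critical* for $\theta$ if it contains the number $\theta\nu/q$. There are at most $3L^2$ pairs $(q,\nu)$, so at most $3L^2$ classes are critical. On any other class, $\theta\kappa_j-p_j$ has constant sign.

**LP-formulation.** We describe the contents of $B$ by one of three linear systems in nonnegative variables.

*Case 1: There is much free space or small-job volume.*
$$p(y)\le c(B),\qquad \sum_{j\text{ large}}p_jy_j\le c(B)-M.\tag{1}$$

*Case 2: Many large jobs have close but different sizes.* With both sums restricted to large jobs,
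$$p(y)\le c(B),\qquad \sum_{p_j\in[a-\alpha,a)}y_j\ge M/\eta,\qquad \sum_{p_j\in[a+\eta,a+\alpha)}y_j\ge M/\eta.\tag{2}$$

*Case 3: There are many pivots.* The jobs are divided into a *bulk* $y$, a *reserve* $r$ supported on the pivots, and one *core* per bin. Put $c_i'=c_i-Ha+17\alpha\le c_i$. An *option* $o$ of bin $i$ consists of a core size $\rho\in\alpha\mathbb Z\cap[0,L^5]$, the remaining room $t_{io}=c_i'-\rho$, and an integer bulk weight $0\le k_{io}\le3L^2t_{io}$. The variable $z_{io}$ selects this option.
$$\sum_oz_{io}=1\ \ (i\in B),\qquad \sum_jr_j=HM,\qquad \kappa(y)\ge\tfrac25c(B),\tag{3a}$$
$$\sum_{i,o}k_{io}z_{io}=\kappa(y),\tag{3b}$$
$$\sum_{i,o}t_{io}z_{io}\ge p(y),\tag{3c}$$
$$\sum_{i,o}(\theta k_{io}-t_{io})^+z_{io}\le\Phi_y(\theta)\qquad(0\le\theta\le2).\tag{3d}$$
It suffices to impose (3d) at $0$, at $2$, and at the ratios $p_j/\kappa_j$ of the large jobs. Between these points the right side is linear and the left side is convex. We call $y$ the bulk in Cases 1 and 2 as well.

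**Lemma 2.2.** *Suppose a set $J$ of jobs can be packed into $B$. If $J$ satisfies neither (1) nor, for any $a$, (2), then for some $a$ there is an integral solution $(y,r,z)$ of (3) with the following properties. The set $J$ is partitioned into $y$, $r$ and one core per bin. Each core has volume at most the selected $\rho$. In each class, the number of bulk jobs is divisible by $q$.*

*Proof.* Since (1) fails, the large jobs have volume more than $c(B)-M$. Hence at least $M/2$ bins have large-job volume more than $c_i-2\ge L^9/2$. By the pigeonhole principle, there are an interval $[v\alpha,(v+1)\alpha)$ with integer $v\ge1$ and $M'\ge M/(2L)$ bins that each contain $W=L^8/2$ jobs from this interval. Mark exactly $W$ such jobs in each of these bins. Note that $M'W/4\ge M/\eta$.

Let $a$ be the least multiple of $\eta$ such that at least a quarter of the marked jobs are smaller than $a+\eta$. If at least a quarter had size $a+2\eta$ or more, then (2) would hold with $a+\eta$ in place of $a$. So more than half of the marked jobs are pivots. Consequently, at least $M'/4\ge M/(8L)$ bins contain $W/4$ pivots each. Call them donors, and allocate the other bins to the donors, at most $8L$ to each.

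Consider a bin that is not a donor. Fill its free space with dummy jobs of size less than $1$, and choose in it $L^2$ disjoint sets with volumes in $[Ha+1,Ha+2)$. Two of the $L^2+1$ prefix sums of these volumes agree modulo $a$ up to $\alpha^2$. Thus some union of the sets has volume within $\alpha^2$ of $ka$, for an integer $H\le k\le15L^3$. Exchange this union for $k$ pivots of the donor. Both loads change by at most $\alpha^2+2\eta k\le2\alpha^2$.

The donors have enough pivots because $120L^4+H\le W/4$. After all exchanges, delete the dummies. Every bin now has load at most $c_i+16\alpha$ and contains at least $H$ pivots.

Move $H$ pivots of each bin to the reserve. Among its other jobs, put fewer than $q$ from each class into its core, so that the number remaining is divisible by $q$. The core has volume at most $L^5$. Round this volume up to a multiple $\rho_i$ of $\alpha$. The remaining jobs form the bulk of the bin. They have an integer weight $k_i$ and volume at most $t_i=c_i'-\rho_i$, so $k_i\le3L^2t_i$.

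This gives (3b) and (3c). For (3d), observe that $(\theta k_i-t_i)^+$ is at most the sum of $(\theta\kappa_j-p_j)^+$ over the bulk of bin $i$. Finally, the large bulk jobs have volume at least $c(B)-M(1+H+L^5)\ge\frac45c(B)$, and their weight is at least half of that. ∎

### 2.1 Algorithm for Cases 1 and 2

**Lemma 2.3.** *Suppose a set $Y$ violates each inequality of (1), or each inequality of (2), by at most $E$. In polynomial time we can assign $Y$ to $B$ with loads at most $c_i+2\alpha+e_i$, where $e_i\ge0$ and $\sum_ie_i\le3E$.*

*Proof.* In Case 1, insert the large jobs wherever they fit. If one fits nowhere, every load exceeds $c_i-1$, so the remaining large jobs have volume at most $E$. Then add small jobs to bins with load below $c_i$. The small jobs that remain also have volume at most $E$. Place all remaining jobs in one bin.

In Case 2, add at most $2E$ dummy jobs so that both counting inequalities hold. For each $i<M$, form $1/\eta$ pairs with one job from each of the two intervals. Place the smaller job of each pair in bin $i$ and the larger one in bin $i+1$. All loads are then at most $2L^6$.

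Process the bins $i=1,\dots,M-1$ in order. Add unassigned jobs to bin $i$ while they fit, and stop altogether if none remains. Otherwise its load exceeds $c_i-1$, and we swap the pairs shared with bin $i+1$ until the load reaches $c_i$. Each swap adds between $\eta$ and $2\alpha$, so this succeeds with load at most $c_i+2\alpha$. If we reach bin $M$, it takes all remaining jobs. Its load is at most $c_M+3E$, because all other bins are full. ∎

### 2.2 Algorithm for Case 3

**Packing the bulk.** We first assume that every bin has selected one option.

**Lemma 2.4.** *Let $Y$ be a set of jobs whose number in each class is divisible by $q$, and let $HM$ further pivots be given. Suppose that integers $k_i\ge0$ and numbers $t_i>0$ satisfy*
$$\sum_ik_i=\kappa(Y),\qquad \sum_it_i\ge p(Y)-E,\qquad \sum_i(\theta k_i-t_i)^+\le\Phi_Y(\theta)+E\quad(0\le\theta\le2).$$
*In polynomial time we can assign all these jobs with loads at most $t_i+Ha+9\alpha+e_i$, where $e_i\ge0$ and $\sum_ie_i\le E+3\alpha$.*

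*Proof.* Sort each class of $Y$ by size and cut it into consecutive bundles. Let $\nu_\beta$ and $p_\beta$ be the weight and volume of bundle $\beta$, and put $\Psi(\theta)=\sum_\beta(\theta\nu_\beta-p_\beta)^+$. A bundle contributes equally to $\Psi$ and $\Phi_Y$ unless $\theta\kappa_j-p_j$ changes sign within it. This happens for at most one bundle per critical class, with a difference of at most $L\alpha^4$. Hence $\Psi(\theta)\ge\Phi_Y(\theta)-3\alpha$.

Among the fractional assignments of bundles that give weight $k_i$ to bin $i$, take one whose loads $v_i$ minimize $\sum_i((v_i-t_i)^+)^2$. Suppose $S=\{i:v_i>t_i\}$ is nonempty. Let $\theta\le2$ be the largest ratio $p_\beta/\nu_\beta$ that occurs in a bin of $S$. No smaller ratio occurs outside $S$, since exchanging a sufficiently small weight would then decrease the objective. Therefore $\Psi(\theta)=\sum_{i\in S}(\theta k_i-v_i)$, and
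$$\sum_{i\in S}(v_i-t_i)=\sum_{i\in S}(\theta k_i-t_i)-\Psi(\theta)\le E+3\alpha.$$

Add the small jobs fractionally, using free room first. Either the total overload stays the same, or all bins become full and it equals $p(Y)-\sum_it_i\le E$. We can thus find by linear programming a fractional assignment with weights $k_i$ and loads at most $t_i+e_i$, where $\sum_ie_i\le E+3\alpha$.

To round it, regard each small job as a bundle of weight zero. Call $p_\beta-a\nu_\beta$ the deviation of $\beta$. We preserve the assignment equation of every bundle. We also preserve the weight and total deviation of every bin that still has at least five fractional variables. If $F>0$ variables are fractional, they are subject to at most $F/2+2F/5<F$ equations, so we can make another one integral.

At the end, the weight $k_i'$ of bin $i$ differs from $k_i$ by at most $4\cdot3L=H$, and its deviation has changed by at most $8\alpha$. Give it $H+k_i-k_i'\in[0,2H]$ pivots. This uses exactly $HM$ pivots and yields load at most $t_i+e_i+Ha+8\alpha+4H\eta$. ∎

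**Balancing the options.** Next we make the weights nearly proportional to the rooms. Let $\lambda$ be a multiple of $1/(nL^9)$ in $[1/3,3L^2]$, and put $\mu=1/\lambda$. Let $w_i=\lfloor\lambda c_i'\rfloor$, and let $b_i\in[0,3]$ be $c_i'-\mu w_i$ rounded up to a multiple of $\alpha$.

A *pattern* is a pair $o=(\rho,h)$ of a core size and an integer with $|h-\lambda\rho|\le3$. For bin $i$ it defines
$$k_{io}=w_i-h,\qquad d_{io}=b_i+\mu h-\rho,\qquad t_{io}=\mu k_{io}+d_{io}+48\alpha.$$
Let $(3_\lambda)$ be system (3) with the patterns as options and with these coefficients. From the definitions and $c_i\ge L^9$ we get
$$|d_{io}|\le12,\qquad |k_{io}-\lambda c_i|\le\alpha\lambda c_i,\qquad 0\le\mu k_{io}+d_{io}-(c_i'-\rho)\le\alpha.\tag{4}$$

We will use the following observation twice. Replace two vectors $v=(k,t)$ and $v'=(k',t')$ by $\beta v+\beta'v'$ and $(1-\beta)v+(1-\beta')v'$, where $\beta,\beta'\in[0,1]$. We call this *mixing*. It preserves their sum. It does not increase their contribution to (3d), because $(k,t)\mapsto(\theta k-t)^+$ is subadditive and positively homogeneous.

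**Lemma 2.5.** *From a solution $(y,r,z)$ of (3) we can compute in polynomial time a value $\lambda$ and a solution $(y,r,z')$ of $(3_\lambda)$ in which each bin has the same distribution of core sizes. It is feasible even without the terms $48\alpha$. If $z$ is integral, an integral such $z'$ exists.*

*Proof.* Keep $y$, $r$ and the distributions of core sizes fixed, and minimize $\sum z_{io}k_{io}^2/t_{io}$ subject to (3). This is a linear program. For the last claim, minimize over its integral solutions.

Suppose two options in use have vectors $(k,t)$ and $(k',t')$ with $(k+1)/t\le(k'-1)/t'$. Then $(k+1,t)$ and $(k'-1,t')$ are also options. They lie in the cone of the two old vectors, which are linearly independent, and they have the same sum. So they arise by mixing. Moving equal amounts to these options preserves feasibility and decreases the objective, since $(2k+1)/t<(2k'-1)/t'$. This is a contradiction.

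Let $\lambda_0$ be the maximum of $(k-1)/t$ over the options in use. We have shown that $|k-\lambda_0t|\le1$ for all of them. Summing and using (3a) and (3b) gives $\lambda_0\ge1/3$, and clearly $\lambda_0\le3L^2$. Round $\lambda_0$ up to a multiple $\lambda$ of $1/(nL^9)$. Then $|k-\lambda t|\le2$, so $(\rho,w_i-k)$ is a pattern. By (4), passing to patterns only increases the rooms. ∎

**Rounding the options.** For each triple $(b,\rho,h)$, form the chain of all pairs $(i,(\rho,h))$ with $b_i=b$, ordered by $w_i$. There are at most $30L^7$ chains.

**Lemma 2.6.** *Let $(y,r,z)$ solve $(3_\lambda)$, and replace $z$ by a vertex of $Q(z)$. Then (3b)–(3d) are violated by $O(L^{14})$. If all chain totals of $z$ are integers, then (3b) and (3c) still hold and (3d) is violated by at most $L^8$.*

*Proof.* We have $k_{io}=w_i-h$ and $t_{io}=(\mu w_i+b_i+48\alpha)-\rho$. Hence the left sides of (3b) and (3c) depend only on the chain totals. Integer totals do not change. Other totals change by less than one, and $|h|,\rho=O(L^7)$.

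Along a chain, $d=d_{io}+48\alpha$ is constant, and
$$(\theta k-t)^+=(\theta-\mu)^+k+\varphi(k),\qquad\text{where }\ \varphi(k)=((\theta-\mu)k-d)^+-(\theta-\mu)^+k.$$
The first terms sum to $(\theta-\mu)^+\le2$ times the left side of (3b). The function $\varphi$ is monotone on $k\ge0$ and satisfies $|\varphi|\le13$. By Lemma 2.1, the second terms change by at most $39\cdot30L^7\le L^8$ in total. ∎

**Anchors.** We remove the error $L^8$ by guessing the patterns of a few bins. Let $\bar c_i$ be $c_i$ rounded down to a power of $1+\alpha$. The *type* of bin $i$ is $(b_i,\bar c_i)$. By (4),
$$1-\alpha\le k_{io}/(\lambda\bar c_i)\le1+3\alpha.\tag{5}$$
Define the *threshold* $\theta_{io}=\mu+(d_{io}+90\alpha)/(\lambda\bar c_i)$, which depends only on the type and the pattern. Then
$$\theta_{io}k_{io}-t_{io}=42\alpha+(d_{io}+90\alpha)\Big(\frac{k_{io}}{\lambda\bar c_i}-1\Big)\in[3\alpha,81\alpha].\tag{6}$$

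An *anchor list* consists of $\min\{M,L^9\}$ pairs of a type and a pattern. The $v$-th occurrence of a type refers to the $v$-th bin of that type, which we call an anchor. Let $\theta^*$ be the largest threshold in the list. We say that $z$ *obeys* the list if every anchor uses its listed pattern and all other bins use only patterns with threshold at least $\theta^*$.

**Lemma 2.7.** *(a) If (3) has an integral solution $(y,r,z)$, then for some $\lambda$ the system $(3_\lambda)$ has an integral solution $(y,r,z')$ that obeys an anchor list and has the same multiset of core sizes.*

*(b) Let $(y,r,z)$ solve $(3_\lambda)$, obey an anchor list and have integer chain totals. Then every vertex of $Q(z)$ satisfies (3b)–(3d) after all rooms are increased by $81\alpha$.*

*Proof.* (a) Take the integral solution of Lemma 2.5, without the terms $48\alpha$. Select the $\min\{M,L^9\}$ bins with the smallest thresholds. By swapping patterns within disjoint pairs of bins of equal type, move the selected patterns to the first bins of their types. The result obeys an anchor list, and (3a)–(3c) are unaffected.

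A swap replaces vectors $v=(k,\mu k+d)$ and $v'=(k',\mu k'+d')$ by $(\tilde k,\mu\tilde k+d')$ and $(\tilde k',\mu\tilde k'+d)$, where $\tilde k+\tilde k'=k+k'$. By symmetry assume $\tilde k\le k'$. By (5), $\beta=\tilde k/k'$ lies in $[1-4\alpha,1]$. The new vectors differ from the mixed vectors $\beta v'$ and $v+(1-\beta)v'$ only in the second coordinate, by $(1-\beta)|d'|\le48\alpha$. Adding the terms $48\alpha$ therefore restores (3d).

(b) If all bins are anchors, nothing is rounded. Otherwise there are $L^9$ anchors. By Lemma 2.6 we only need to check (3d). For $\theta\le\theta^*$, (6) shows that only anchors contribute after the increase, and their patterns are unchanged. For $\theta>\theta^*$, (6) shows that the increase lowers the contribution of every anchor by at least $\alpha$. The total gain is at least $L^9\alpha=L^8$, which covers the error. ∎

## 3 Packing with Size Limits

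We now allow arbitrary capacities $c_i$ and give each bin a *limit* $\ell_i\in[0,c_i]$. A packing is *admissible* if it respects the capacities and no bin $i$ contains a job larger than $\ell_i$. If an admissible packing exists, Algorithm 1 finds an assignment with overload $O(\min\{c_i/K,\ell_i/\Gamma\})$ in bin $i$. This assignment need not respect the limits.

**Algorithm 1** (bins with size limits)

1. Divide the bins into short bins and groups of long bins.
2. Guess the case and the value $a$ for each group. For each upper group in Case 3, also guess $\lambda$ and an anchor list.
3. Solve the MILP below. Reject if it is infeasible for every guess.
4. Round the job variables, the options and the splits.
5. Pack the slots and the groups, setting some jobs aside.
6. Put the jobs set aside into a bin with the largest limit.

**Grouping the bins.** Reject if some job exceeds every limit. Scale so that the largest limit is $1/2$. Set aside the jobs smaller than $1/(nK)$, and leave the bins with limit below $1/(nK)$ empty.

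The *unit* $u$ of a remaining bin is the least integer power of $\Gamma$ that is larger than $\ell_i$. The bin is *long* if $c_i\ge L^9u$, and *short* otherwise. We cap the capacity of a long bin at $nL^9u$, which preserves every admissible packing. The long bins with a common unit form a *group*. After division of all sizes by $u$, Section 2 applies to the group and the jobs smaller than $u$.

A group is *upper* if $u\ge K^{-3}$, and *lower* otherwise. There are at most $1+\log_\Gamma(nK)$ groups, of which $O(1)$ are upper.

We always have $\alpha u\le\ell_i/\Gamma$. Long bins satisfy $\alpha u\le c_i/K$, and short bins satisfy the reverse inequality. It therefore suffices to achieve overload $O(\alpha u)$ in long bins and $O(c_i/K)$ in short bins, while setting aside a volume of $O(1/K)$.

**Slots for short bins and cores.** Consider the grid $G=\{v2^h:v,h\in\mathbb Z,\ K\le v<2K\}$. The *cell* of $g\in G$ consists of the jobs whose size rounds down to $g$. The class and pivot boundaries of every group, and the boundaries relevant to (2), are grid points.

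A *slot* is a piece of capacity with a size in $G$. A *split* replaces a slot $g$ by slots $g'$ and $g-g'$, where $g'\in G$ and $g/2\le g'<g$. The difference lies in $G$, since it is at most $g'$ and is a multiple of the grid spacing at $g'$. Each size has $K$ splits. Slots may be discarded, so any slot can be shrunk to any smaller grid size.

For $x>0$ let $\langle x\rangle$ be the least grid point that is at least $(1+40/K)x$. The next lemma is a variant of [12, Lemma 3.3].

**Lemma 3.1.** *Any multiset of grid sizes with sum at most $x$ can be obtained from a slot $\langle x\rangle$ by splitting and discarding.*

*Proof.* Two sizes $v2^h$ and $v'2^h$ with $v\equiv v'\pmod 2$ have their sum in $G$. Merge such pairs until at most two sizes remain for each $h$. The $r$-th largest remaining size is then at most $4\cdot2^{-r/2}x$.

Now merge the sizes from smallest to largest, rounding each sum up to $G$. The $r$-th largest size takes part in at most $r$ roundings. The total increase is therefore at most
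$$\sum_{r\ge1}4\cdot2^{-r/2}x\cdot\frac rK\Big(1+\frac1K\Big)^r\le\frac{40x}K.$$
A merge of $g'\ge g''$ produces a size $g$ with $g'+g''\le g\le2g'$. It is reversed by one split followed by shrinking. ∎

We keep only the grid sizes in $[1/(2nK),K]$. A cell of $g$, or a split of $g$, is *upper* if $g\ge K^{-5}$, and *lower* otherwise. The large jobs of an upper group all lie in upper cells.

**MILP-formulation.** Each job is distributed fractionally over *destinations*. These are the slots (destination $0$), the bulk of each group, and the reserve of each group in Case 3. A group may receive only jobs smaller than its unit, and a reserve only pivots. We write $y_{jD}$ for the fraction of job $j$ sent to $D$.

For every group we impose the system of its guessed case. In Case 3 this is (3) for a lower group. For an upper group it is $(3_\lambda)$, together with the requirement to obey the guessed anchor list.

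Each short bin supplies a slot $\langle c_i\rangle$. An option with core size $\rho>0$ in a group with unit $u$ supplies $z_{io}$ slots $\langle\rho u\rangle$. Let $N_g(z)$ be the total supply of size $g$. Let $x_e\ge0$ count the uses of split $e$, and let $A_{ge}$ be the net number of slots of size $g$ that it produces. We require
$$N_g(z)+\sum_eA_{ge}x_e\ \ge\sum_{j\text{ in the cell of }g}y_{j0}\qquad\text{for all } g.\tag{7}$$

The following quantities must be integers:

- the variable $x_e$ of every upper split;
- for every upper cell, the number of jobs sent to destination $0$ and to each destination of an upper group;
- for every upper group in Case 3, the chain totals, and in each class the number of bulk jobs divided by $q$.

If an admissible packing exists, the MILP is feasible for some guess. To see this, apply Lemma 2.2 to every group and Lemma 2.7(a) to the upper groups in Case 3. Then apply Lemma 3.1 to the rounded job sizes in each short bin and each core.

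**Solving the MILP.** We use the following result.

**Theorem 3.2** [10]. *An MILP with $d$ integer variables and any number of continuous variables can be solved deterministically in time $2^{O(d)}$ times a polynomial in its encoding length.*

Apart from the upper splits, we have $O(K\log K)$ integer variables. The columns of the upper splits have $\ell_1$-norm at most $3$. They involve only sizes between $K^{-6}/4$ and $K$, hence $O(K\log K)$ rows. We reduce their number by the counting argument of Eisenbrand and Shmonin [7], with lexicographic representatives as also used in [6].

**Lemma 3.3.** *Let $A$ be an integer matrix with $d$ rows and $\mathrm{poly}(d)$ columns, each of $\ell_1$-norm at most $3$. In time $2^{O(d)}$ we can list $2^{O(d)}$ sets of at most $7d$ columns such that every vector $Ax$ with integral $x\ge0$ has a nonnegative integral representation supported on a listed set.*

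*Proof.* Call an integral $x\ge0$ minimal if it is lexicographically smallest among the nonnegative integral vectors with the same image. Every image has a minimal representation. If $x$ is minimal, so is every integral $x'$ with $0\le x'\le x$, since otherwise we could replace that part of $x$.

Let $S$ be the support of a minimal vector. Its subsets are minimal, so they have distinct images, each of $\ell_1$-norm at most $3|S|$. Thus
$$2^{|S|}\le2^d\binom{3|S|+d}{d}\le\big(2e(1+3|S|/d)\big)^d,$$
which implies $|S|\le7d$.

Process the columns in order by dynamic programming. For each of the $2^{O(d)}$ images of $\ell_1$-norm at most $21d$, retain the lexicographically smallest $0/1$ vector found so far. Every prefix of $S$ is minimal and is therefore retained. List the retained sets of size at most $7d$. ∎

We try each listed set as the support of the upper splits. By Theorem 3.2, one guess then takes time $2^{O(K\log K)}\mathrm{poly}(|I|)$.

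**Rounding the jobs.** Fix a feasible solution of the MILP.

**Lemma 3.4.** *In polynomial time we can send each job to one destination so that the number of jobs of each cell at each destination is rounded up or down. For the bulk of a group, measured in its unit, the following holds.*

- *In an upper group, the volume, the large-job volume and $\Phi_y(\theta)$ for $0\le\theta\le2$ change by at most $\alpha$. The weight and the counts in (2) are unchanged, as is the size of the reserve.*
- *In a lower group, all these quantities change by $O(L^{12})$.*

*Proof.* Form one chain for each cell and destination, ordered by job size. Then $Q(y)$ is a product of integral polytopes, one per cell. For every upper group add equations that preserve the bulk volume of each class and of the small jobs. These are $O(L^4)$ equations.

A vertex of the resulting polytope lies on a face of $Q(y)$ of dimension $O(L^4)$. Hence its components are vertices of their factors in all but $O(L^4)$ cells. Replace the remaining components by arbitrary vertices of their factors.

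Consider an upper group. Its counts in upper cells are integers and do not change. By Lemma 2.1, each replacement changes its bulk volume by at most $1/K$ units. Indeed, an upper cell that it uses has width at most $u/K$, and a lower cell contributes at most $3K^{-5}\le u/K$. The absolute changes of the preserved volumes therefore sum to $O(L^4/K)$.

This also bounds the change of $\Phi_y(\theta)$ on the noncritical classes. On a critical class, Lemma 2.1 bounds the change by the total width of its cells, which is $\alpha^4$. The total is $O(L^4/K)+3L^2\alpha^4\le\alpha$.

In a lower group, the large jobs occupy $O(K\log L)$ cells, and each cell changes each quantity by $O(L)$. The cells of small jobs change the volume by $O(K)$ in total, by a geometric sum. ∎

**Packing the groups.** In an upper group, apply Lemma 2.3 in Cases 1 and 2. In Case 3, round $z$ by Lemma 2.7(b) and apply Lemma 2.4. By Lemma 3.4 we can take $E=\alpha$, so all terms $e_i$ are $O(\alpha)$.

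In a lower group, Cases 1 and 2 are handled by Lemma 2.3 with $E=O(L^{12})$. In Case 3, first apply Lemmas 2.5 and 2.6 to the fractional solution, and then substitute the rounded bulk and reserve. We make three repairs.

1. Set aside fewer than $q$ bulk jobs per class to restore divisibility.
2. Bring the reserve to $HM$ pivots by setting pivots aside or adding dummy pivots.
3. Change the integers $k_i\ge0$ by $O(L^{14})$ in total, so that they sum to the bulk weight.

Lemma 2.4 now applies with $E=O(L^{14})$.

In every bin of a lower group with $e_i>\alpha$, set jobs aside until their volume reaches $e_i$ or none is left. This removes at most $e_i+1\le(L+1)e_i$ units. Each lower group thus sets aside a volume of $O(L^{15}u)=O(K^2u)$. Since the units are distinct powers of $\Gamma$ below $K^{-3}$, the total is $O(1/K)$.

**Packing the slots.** Round up the variable of each lower split and supply one extra slot of the size that it splits. Also supply one extra slot for each lower cell, and one extra core slot for each chain of a lower group. Now (7) holds with integral values. The extra slots have total size
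$$O\Big(K\sum_{g<K^{-5}}g+\sum_{u<K^{-3}}L^{12}u\Big)=O(1/K).$$

Perform the splits in order of decreasing size. By (7), every job with destination $0$ receives its own slot of its rounded size. Set aside the jobs whose slots descend from extra slots.

A short bin receives load at most $(1+O(1/K))c_i$. A core receives at most $(1+O(1/K))\rho\le\rho+\alpha$ units. By (4) and Lemma 2.4, the bulk and reserve in the same bin occupy at most $c_i-\rho+O(\alpha)$, with $c_i$ also measured in units. Every long bin therefore has overload $O(\alpha u)$, as required.

**The running time.** Each group has $\Gamma^{O(1)}$ choices of case and $a$, which gives $(nK)^{O(1)}$ combinations. Each of the $O(1)$ upper groups has $O(nL^{11})$ choices of $\lambda$ and $(L^{O(1)}\log 2n)^{L^9}$ anchor lists. The latter number is at most $2^{O(K)}\mathrm{poly}(n)$, as one sees by distinguishing whether $\log 2n\le L^{18}$. We have proved the following.

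**Theorem 3.5.** *Let $\Gamma$ be a sufficiently large power of two and $K=\Gamma^{20}$. In time $2^{O(K\log K)}\mathrm{poly}(|I|)$, Algorithm 1 either correctly reports that there is no admissible packing, or assigns all jobs with loads at most $c_i+O(\min\{c_i/K,\ell_i/\Gamma\})$.*

## 4 Scheduling on Uniform Processors

Fix a trial makespan $T$ and put $c_i=Ts_i$. Algorithm 2 tests this value.

**Algorithm 2** (uniform processors)

1. Match bins to jobs greedily and derive the limits $\ell_i$.
2. Run Algorithm 1 with slightly enlarged capacities. If it rejects, reject $T$.
3. Whenever a bin holds only jobs much smaller than its partner, move the partner into it.

**Partners.** For $i=1,\dots,m$, match bin $i$ to a largest unmatched job of size at most $c_i$. This job is its *partner*, and $\sigma_i$ denotes its size. If there is no such job, put $\sigma_i=0$. The sequence $\sigma_i$ is nonincreasing, and $\sigma_i\le\min\{c_i,p_i\}$.

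**Lemma 4.1.** *Let $x\ge0$ and $U=\{i:\sigma_i>x\}$. Consider a packing of some of the jobs that respects the capacities. If $r$ bins outside $U$ contain a job larger than $x$, then all such jobs in these bins are partners of bins in $U$, and at least $r$ bins of $U$ contain no job larger than $x$.*

*Proof.* Let $x'$ be the least size above $x$ of an unmatched job, or $\infty$ if there is none. A bin with $c_i\ge x'$ has $\sigma_i\ge x'$, because that job was available to it. In particular, all bins outside $U$ have capacity below $x'$.

Every job with size in $(x,x')$ is therefore the partner of a bin in $U'=\{i\in U:c_i<x'\}$, and there are at most $|U'|$ such jobs. They are the only jobs larger than $x$ that fit into a bin of $U'$ or a bin outside $U$. At least $r$ of them lie outside $U$, so at least $r$ bins of $U'$ contain none. ∎

**Choosing the limits.** Put
$$f_i=\min\{\delta\sigma_i,\varepsilon c_i\}.$$
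Call bin $i$ *restricted* if $c_i\ge\sigma_i/(\varepsilon\delta)$. A restricted bin gets the limit $\ell_i=\min\{c_i,2\sigma_i/\delta^2\}$. Every other bin gets $\ell_i=c_i$.

**Lemma 4.2.** *If the jobs can be packed with capacities $c_i$, then there is an admissible packing for these limits with capacities $c_i+4\delta f_i$.*

*Proof.* We modify the packing in stages. The first stage has $x=0$ and treats the bins with $\sigma_i=0$. In the later stages, $x$ runs through the powers of two in increasing order, and stage $x$ treats the restricted bins with $x/2<\sigma_i\le x$.

Call a treated bin bad if it contains a job larger than $x/\delta^2$. By Lemma 4.1, we can give each bad bin $i$ its own bin $i'$ with $\sigma_{i'}>x$ that contains only jobs of size at most $x$. Since $i'<i$, we have $c_{i'}\ge c_i$.

Move all jobs of $i$ to $i'$. Then move the former jobs of $i'$ to $i$, one at a time. If one does not fit, set it aside and stop. Bin $i'$ has given up either all its former jobs or a volume larger than $c_i$. Hence both capacities are respected. After the stage, every treated bin respects its limit, and no later stage changes it.

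It remains to place the jobs set aside. Such a job has size at most $x$ and belongs to a bad bin $i$. Choose a job larger than $x/\delta^2$ that was in $i$ at the start of the stage. By Lemma 4.1, it is the partner of a bin $i''<i$. We charge the job set aside to $i''$.

We have $x<\delta^2\sigma_{i''}$ and $x<2\sigma_i\le2\varepsilon\delta c_{i''}$, so $x\le2\delta f_{i''}$. Distinct bad bins contain distinct jobs, so each bin is charged at most once per stage. By a geometric sum, its total charge is at most $4\delta f_{i''}$. Each charged job is smaller than $\sigma_{i''}\le\ell_{i''}$. After the last stage, place these jobs in the bins to which they were charged. ∎

We run Algorithm 1 with capacities $c_i+4\delta f_i\le2c_i$ and the least permitted $\Gamma$ satisfying
$$\Gamma\ge\delta^{-4},\qquad K=\Gamma^{20}\ge1/(\varepsilon\delta^3).$$
Every bin has $c_i/K\le\delta\varepsilon c_i$. A restricted bin has $\ell_i/\Gamma\le2\delta^2\sigma_i$, and any other bin has $c_i/K\le\delta^2\sigma_i$. By Theorem 3.5 and Lemma 4.2, we either learn that $T<OPT$ or obtain loads at most $c_i+O(\delta f_i)$.

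**Repacking.** We now make sure that every overloaded bin contains a job that is large compared with its overload.

**Lemma 4.3.** *An assignment with loads at most $c_i+O(\delta f_i)$ can be transformed in polynomial time into one with loads at most $c_i+O(\min\{f_i,\delta\hat p_i\})$.*

*Proof.* While some bin $i$ with $\sigma_i>0$ contains no job larger than $f_i$, let it fetch its partner from the bin that currently holds it. In return, it hands over an inclusion-maximal subset of its former jobs with volume at most $\sigma_i$.

The load of the other bin does not increase. If bin $i$ hands over all its jobs, its new load is $\sigma_i\le c_i$. Otherwise it hands over more than $\sigma_i-f_i$, and its load increases by less than $f_i$.

Since $\sigma_i>f_i$, a bin that holds its partner does not fetch, and no other bin fetches that job. Thus each bin fetches at most once. A bin that has fetched ends with overload $O(f_i)$ and $\delta\hat p_i\ge\delta\sigma_i\ge f_i$. Any other bin ends with overload $O(\delta f_i)$ and $\hat p_i\ge f_i$. ∎

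**Finding the makespan.** We need an accepted value $T\le OPT$. Start with $T_-=0$ and the accepted value $T_+=\sum_jp_j/s_1$. Bisect, keeping $T_-<OPT$ and $T_+$ accepted, until $T_+-T_-<1/s_1^2$.

The optimum has the form $v/s_i$ with integer $v$, and distinct numbers of this form differ by at least $1/s_1^2$. Let $T'$ be the least such number above $T_-$, so that $T'\le OPT$. If $T'$ is accepted, we use it. Otherwise $OPT\ge T'+1/s_1^2>T_+$, and we use $T_+$. The number of tests is polynomial in $|I|$. This leads to our main result.

**Theorem 4.4.** *Let $\varepsilon,\delta\in(0,1/2]$. There are deterministic algorithms for $Q||C_{\max}$ with the following guarantees for every processor $i$.*

*(a) $\Delta_i\le\min\{\varepsilon s_iOPT,\ \delta\hat p_i,\ \delta p_i\}$, in time*
$$2^{O(K\log K)}+\mathrm{poly}(|I|),\qquad K=\frac1{\varepsilon\delta^3}+\delta^{-80}.$$
*For fixed $\delta$ this time is $2^{O((1/\varepsilon)\log(1/\varepsilon))}+\mathrm{poly}(|I|)$.*

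*(b) $\Delta_i\le\min\{\varepsilon s_iOPT,\ \varepsilon^{1/20}p_1\}$, in time $2^{O((1/\varepsilon)\log(1/\varepsilon))}+\mathrm{poly}(|I|)$.*

*Proof.* For (a), use Algorithm 2 in the search above. We have $c_i\le s_iOPT$ and $f_i\le\min\{\varepsilon c_i,\delta p_i\}$, so Lemma 4.3 gives the guarantee up to an absolute constant. Dividing $\varepsilon$ and $\delta$ by this constant changes $K$ only by a constant factor.

For (b), use Algorithm 1 directly as the test, with $\ell_i=\min\{c_i,p_1\}$ and a sufficiently large $K=\Theta(1/\varepsilon)$. Every packing is admissible for these limits.

In both cases, the inequality $XY\le X^2+Y^2$ turns the product in Theorem 3.5 into the stated sum. ∎

The largest job of a processor cannot be replaced by its third largest.

**Lemma 4.5.** *It is NP-hard to find a schedule in which each $\Delta_i$ is at most half the size of the third largest job on processor $i$, where this size is taken as $0$ if there are fewer than three jobs.*

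*Proof.* We reduce from Numerical Matching with Target Sums [8]. Given positive integers $x_i,y_i,b_i$ for $i=1,\dots,m$ with $\sum_i(x_i+y_i)=\sum_ib_i$, the question is whether the $x$'s can be paired with the $y$'s so that the sums are the $b_i$. Let $Z>\sum_ib_i$. Create jobs of sizes $10Z+x_i$ and $11Z+y_i$, and processors of speeds $21Z+b_i$.

In a yes-instance, $OPT=1$. A processor with three or more jobs then has excess greater than $8Z$, which is more than half of any job. A schedule with the stated guarantee thus has exactly two jobs on each processor and no positive excess. The total volume equals the total speed, so every load equals the corresponding speed. Such a schedule is a solution of the matching instance. ∎
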